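# Optimized flag bounds on quantum capacity and the symmetric-side-channel capacity are uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to bound the quantum and private capacities of a channel is to give the receiver a quantum flag that makes the channel degradable, or nearly so, and then to optimize over the flags. We prove that no algorithm, given a finite-dimensional channel, approximates the optimum over flags of arbitrary finite dimension to within any fixed additive error. From a Turing machine and an integer $L$ we construct a channel whose quantum and private capacities both equal a known number $q$. If the machine halts, a flagged degradable extension has capacity exactly $q$. Otherwise every finite-dimensional degradable extension has capacity at least $q+L$, and Wang's approximately degradable bounds do no better. The corresponding bounds on one-way distillable entanglement are uncomputable as well. We also prove that the quantum capacity with symmetric side channels cannot be approximated to within any fixed additive error, although it has an additive single-letter formula. Consequently, neither the flag dimension nor the side-channel dimension in that formula admits a computable bound. The proofs use $\mathrm{MIP}^*=\mathrm{RE}$, and the dimensions of our channels grow with the machine and with $L$.

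## I. Introduction

The quantum capacity of a channel $\mathcal N$ is the best rate at which many uses of it carry qubits with vanishing error. It is given by [1]

$$Q(\mathcal N)=\lim_{n\to\infty}\frac1nQ^{(1)}(\mathcal N^{\otimes n}),\qquad Q^{(1)}(\mathcal N)=\max_\rho\ H(\mathcal N(\rho))-H(\mathcal N^c(\rho)),$$

where $\mathcal N^c$ is the complementary channel. The limit cannot be dropped in general [2], so much effort has gone into upper bounds that involve a single channel use.

A channel is degradable if its receiver can simulate its environment. In that case both $Q$ and the private capacity $P$ equal $Q^{(1)}$ [3, 4]. Smith and Smolin [5] therefore bounded a general channel by a degradable *extension*, in which the receiver gets an extra system $F$. Fanizza, Kianvash and Giovannetti [6] placed nonorthogonal flag states in $F$. Wang [7] turned the choice of flags into an optimization, combined it with approximate degradability [8, 9], and applied it to entanglement distillation and private communication too. Later work used more flags [10] and searched numerically over all extensions of a given dimension [11]. The capacity of low-noise channels has recently been determined [12], but at higher noise extensions remain a main source of upper bounds.

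These works leave open how to find the best bound that the method offers, because nothing limits the dimension of $F$. The same difficulty affects the quantum capacity with symmetric side channels, $Q_{ss}$, which satisfies

$$Q(\mathcal N)\le Q_{ss}(\mathcal N)\le Q^{(1)}(\widehat{\mathcal N})$$

for every degradable extension $\widehat{\mathcal N}$ [5, 13]. Smith, Smolin and Winter [13] found an additive single-letter formula for $Q_{ss}$, but it contains an auxiliary system of unbounded dimension. Classical auxiliary variables are usually bounded by Carathéodory's theorem. Whether quantum auxiliary systems can be bounded is a long-standing question [14].

In this paper we show that neither optimization can be carried out.

1. The optimized extension bounds on one-way distillable entanglement, quantum capacity and private capacity cannot be approximated to within any fixed additive error (Theorems 3 and 7). For channels this holds even when $Q$ and $P$ are known exactly.
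2. The same is true of $Q_{ss}$ (Theorem 10). Thus an operational capacity of a memoryless channel can have a single-letter formula and still be uncomputable.
3. Neither auxiliary dimension has a computable bound (Corollaries 8 and 12). Moreover, noncommuting flags can beat all commuting flags by an arbitrary amount (Corollary 9).

The source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [15]. The closest earlier work is by Leditzky, Alhejji, Levin and Smith [16], who embedded nonlocal games in multiple access channels with two entangled senders. Uncomputability is also known for channels with memory and for an entanglement-assisted one-shot zero-error capacity [17]. Our setting has one sender, no memory and no shared entanglement, so the strategy for the game has to appear inside the auxiliary system. We encode games by orthogonality relations, as in the theory of game graphs and projective representations [18]. The cost of our flags is a quantum analogue of Körner's graph entropy [19].

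## II. Results

### A. Flags from nonlocal games

All systems are finite-dimensional and logarithms are to base two. Algorithms receive states and channels as matrices with algebraic entries. We write $I(A\rangle B)=-H(A|B)$, $h$ for the binary entropy, and $g(\varepsilon)=(1+\varepsilon)h(\varepsilon/(1+\varepsilon))$. Besides strong subadditivity and its usual consequences, we use two facts.

- **Continuity** [20]. If $\frac12\|\rho_{AB}-\rho'_{AB}\|_1\le\varepsilon\le1$, then $|H(A|B)_\rho-H(A|B)_{\rho'}|\le2\varepsilon\log d_A+g(\varepsilon)$.
- **Uncertainty** [21]. Let $Y$ and $\widetilde Y$ be the outcomes of measuring the $m$-dimensional system $A$ of a state $\rho_{AFE}$ in two mutually unbiased bases. Then $H(Y|F)+H(\widetilde Y|E)\ge\log m$.

Consider a two-player nonlocal game. Let $\mathcal X$ be the disjoint union of the two question sets, and let the answers lie in $\mathbb Z_k$ with $k\ge2$. Put

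$$\mathcal V=\mathcal X\times\mathbb Z_k,\qquad D=|\mathcal V|+1.$$

Join $(x,a)$ and $(x',a')$ by an *edge* if the questions $(x,x')$ are asked with positive probability and the answers $(a,a')$ are then rejected.

A *standard strategy* uses projective measurements on a maximally entangled state. After transposing the second player's operators, it consists of projectors $P_v$ on $\mathbb C^d$, $v\in\mathcal V$, with $\sum_aP_{x,a}=I$. Its outcome probabilities are $\operatorname{Tr}(P_vP_{v'})/d$. It is perfect exactly when $P_vP_{v'}=0$ on every edge.

**$\mathrm{MIP}^*=\mathrm{RE}$** [15]. *There is an algorithm that maps a Turing machine $\mathsf M$ to a game with the following properties. If $\mathsf M$ halts on the empty input, the game has a perfect standard strategy. Otherwise no finite-dimensional quantum strategy wins with probability above $1/2$.*

The perfect strategy in [15] is finite-dimensional, projective and consistent. Consistency makes its projectors commute with the reduced states, so restricting to one Schmidt coefficient gives a standard strategy.

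A *test system* is a finite set of labels, partitioned into *blocks*, together with a set of edges between labels. Its *tests* are the blocks and the edges. Given a classical-quantum state of a label $Y$ and a system $F$, let $X$ be the block containing $Y$. Let $H(Y|F)_T$ be the conditional entropy given the event $Y\in T$. The state has *defect at most $\mu$* if

$$\log(\text{number of blocks})-H(X|F)\le\mu,\qquad \Pr[Y\in T]\,H(Y|F)_T\le\mu\quad\text{for every test }T.\tag{1}$$

So $F$ hides the block but distinguishes the labels within each test.

We use two test systems. The *game system* has labels $\mathcal V$, blocks $\{x\}\times\mathbb Z_k$, and the edges above. The *padded system* adds labels so that every block has size $D$:

- The block of each question $x$ gains labels $r_{x,1},\dots,r_{x,D-k}$.
- There is one new block $\{z_u:u\in\mathcal V\cup\{*\}\}$.
- The old edges are kept. Each $v\in\mathcal V$ is joined to every $z_u$ with $u\notin\{v,*\}$, and each $r_{x,l}$ is joined to $z_*$.

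Padding lets us work with uniformly distributed labels, whatever the ranks of the $P_v$.

**Proposition 1.** *A perfect standard strategy on $\mathbb C^d$ yields states $\sigma_y$ on $\mathbb C^d\otimes\mathbb C^D$, indexed by the labels of the padded system, such that each $\sigma_y$ is a rank-$d$ projector divided by $d$, the states in each test are mutually orthogonal, and the states in each block average to $I/(dD)$.*

*Proof.* Index a basis of $\mathbb C^D$ by $\mathcal V\cup\{*\}$, and set

$$\widehat P_{z_u}=I\otimes|u\rangle\langle u|,\qquad \widehat P_v=P_v\otimes|*\rangle\langle*|+(I-P_v)\otimes|v\rangle\langle v|.$$

These projectors have rank $d$, and $\widehat P_v\widehat P_{z_u}=0$ for $u\notin\{v,*\}$. For $v\ne v'$ we have $\widehat P_v\widehat P_{v'}=P_vP_{v'}\otimes|*\rangle\langle*|$, which vanishes within blocks and on edges. The projector $\sum_a\widehat P_{x,a}$ has rank $kd$ and dominates $\widehat P_{z_*}$. Split its complement into $D-k$ projectors $\widehat P_{r_{x,l}}$ of rank $d$, and take $\sigma_y=\widehat P_y/d$. ∎

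The converse is robust and does not depend on the dimension of $F$. Its proof is in Appendix A.

**Proposition 2 (Rounding).** *Suppose that a state of $YF$ has defect at most $\mu$, either for the game system, or for the padded system with $Y$ uniform. Then the game has a strategy of local dimension at most $Dd_F$ that loses with probability at most $300D^6\mu^{1/8}$. If the conditional states of $F$ commute, the strategy can be taken classical.*

We put $\mu_0=(30000D^6)^{-8}$, so that defect $\mu_0$ gives winning probability at least $0.99$.

### B. Upper bounds on one-way distillable entanglement

An extension of $\rho_{AB}$ is a state $\rho_{ABF}$ with that marginal, where Bob holds $BF$. Given a decomposition $\rho_{AB}=\sum_\omega\tau^\omega_{AB}$ into positive operators, the *flagged* extensions are the states $\sum_\omega\tau^\omega_{AB}\otimes\sigma^\omega_F$. Let $\widehat E$ purify $\rho_{ABF}$, and let

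$$\eta=\min_{\mathcal D}\tfrac12\|\rho_{A\widehat E}-\mathcal D(\rho_{ABF})\|_1,$$

where $\mathcal D$ ranges over channels from $BF$ to $\widehat E$. The extension is degradable if $\eta=0$. The bound optimized in [7], building on [9], is

$$E_{D,\to}(\rho_{AB})\le I(A\rangle BF)+4\eta\log d_{\widehat E}+2g(\eta).\tag{2}$$

Our lower bounds hold even for the smaller expression

$$\Gamma(\rho_{ABF})=I(A\rangle BF)+\eta\log d_{\widehat E}.$$

**Theorem 3.** *There is an algorithm that, given a Turing machine $\mathsf M$ and an integer $L\ge1$, outputs a state $\rho_{AB}$, a decomposition of it, and an integer $2^q$ such that:*

1. *If $\mathsf M$ halts, some flagged extension for this decomposition is degradable and has $I(A\rangle BF)\le q$.*
2. *If $\mathsf M$ does not halt, every extension has $\Gamma(\rho_{ABF})\ge q+L$.*

*Hence no algorithm approximates the infimum of the right side of (2) to within a fixed additive error. This holds for the infimum over all extensions or over flagged ones, with or without the constraint $\eta=0$.*

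**Construction.** Fix any game and any $L$. Let $\mathcal Y$ be the label set of the padded system, $m=|\mathcal Y|$, and $t$ the number of tests. Identify $\mathcal Y$ with $\mathbb Z_m$, and write $|\widetilde y\rangle$ for the Fourier basis of $\mathbb C^m$. Put $\theta=\mu_0/3$, and choose in this order:

- a rational $\varepsilon\in(0,1)$ with $2\varepsilon\log m+g(\varepsilon)\le\theta$;
- an integer $n\ge3$ with $(n-2)\theta/3\ge L+\log(nt+2)+3\log m$;
- $q=n\log D+\log(nt+2)$ and $\eta_0=\varepsilon/(n^2t\,m^n)$;
- an integer $K$ with $\eta_0\log K\ge q+L+\log m$.

The environment is $E=(\mathbb C^m)^{\otimes n}\oplus\mathbb C^K$. We define an isometry on orthonormal input labels $\lambda$ by

$$V|\lambda\rangle=|b(\lambda)\rangle_B\,|e_\lambda\rangle_E.$$

The labels are divided into the sectors below, and Bob's label $b(\lambda)$ always includes the name of the sector. There is one test sector for each position $i\in[n]$ and each test $T$. In that sector $w=(w_l)_{l\ne i}$ ranges over $\mathcal Y^{n-1}$.

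| Sector | Label $\lambda$ | Bob receives | $e_\lambda$ | Weight |
|---|---|---|---|---|
| copy | $j\in[D^n],\ y^n\in\mathcal Y^n$ | $j,y^n$ | $\lvert y_1\rangle\cdots\lvert y_n\rangle$ | $\frac23(1-\frac2n)$ |
| Fourier | $y^n\in\mathcal Y^n$ | $y^n$ | $\lvert\widetilde y_1\rangle\cdots\lvert\widetilde y_n\rangle$ | $\frac13(1-\frac2n)$ |
| test $(i,T)$ | $w$, and $y\in T$ | $w$ | $\lvert w_1\rangle\cdots\lvert w_{i-1}\rangle\lvert y\rangle\lvert\widetilde w_{i+1}\rangle\cdots\lvert\widetilde w_n\rangle$ | $\frac1{n^2t}$ |
| spare | $j\in[2^q],\ \nu\in[K]$ | $j,\nu$ | $\lvert\nu\rangle\in\mathbb C^K$ | $\frac1n$ |

Distinct labels with the same $b(\lambda)$ have orthogonal $e_\lambda$, so $V$ is an isometry. Let $\mathcal N(\cdot)=\operatorname{Tr}_EV(\cdot)V^\dagger$. The standard basis of $E$ gives the decomposition

$$\mathcal N=\sum_{\omega\in\mathcal Y^n\sqcup[K]}\mathcal N_\omega,\qquad \mathcal N_\omega(\cdot)=\langle\omega|V(\cdot)V^\dagger|\omega\rangle.\tag{3}$$

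Let $p_\lambda$ spread the weight of each sector uniformly over its labels, and let $|\phi\rangle=\sum_\lambda\sqrt{p_\lambda}|\lambda\rangle|\lambda\rangle$. Our state is $\rho_{AB}=(\mathrm{id}\otimes\mathcal N)(\phi)$, with the decomposition induced by (3).

The first three kinds of sector share the same part of $E$, so a single flag has to serve them all. The copy sector makes it costly for the environment to forget the labels. In the test sectors, degradability then forces the flag to distinguish the labels of each test. The Fourier sector charges for all the information that the flag carries. The next proposition makes this precise for one position.

**Proposition 4.** *Let $W:\mathbb C^m\to F\widehat E$ be an isometry. Let $Y$ be a uniform label sent through $W$ in the standard basis, and $\widetilde Y$ a uniform label sent in the Fourier basis. Suppose that*

$$H(Y|F)_T\le H(Y|\widehat E)_T+\theta\quad\text{for every test }T,\tag{4}$$

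$$2H(Y|\widehat E)+H(\widetilde Y|\widehat E)\le\log D+\theta.\tag{5}$$

*Then the state of $YF$ has defect at most $3\theta$.*

*Proof.* Put $s=H(Y|\widehat E)\ge0$. Averaging (4) over the blocks gives $H(Y|XF)\le s+\theta$. Apply $W$ to half of a maximally entangled state. The uncertainty relation gives

$$H(\widetilde Y|\widehat E)\ge I(Y;F)=I(X;F)+\log D-H(Y|XF)\ge I(X;F)+\log D-s-\theta.$$

Together with (5), this yields $s+I(X;F)\le2\theta$. Since $X$ is uniform, the first condition in (1) follows.

Conditioning on whether $Y\in T$ shows that $\Pr[Y\in T]H(Y|\widehat E)_T\le s$. By (4), $\Pr[Y\in T]H(Y|F)_T\le s+\theta\le3\theta$. ∎

**Proposition 5 (Strategies give flags).** *If the game has a perfect standard strategy, there are flags $\sigma^\omega$ such that $\widehat{\mathcal N}=\sum_\omega\mathcal N_\omega\otimes\sigma^\omega$ is degradable and $Q^{(1)}(\widehat{\mathcal N})\le q$.*

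*Proof.* With the states of Proposition 1, take $\sigma^{y^n}=\sigma_{y_1}\otimes\cdots\otimes\sigma_{y_n}$. Take $\sigma^\nu$ maximally mixed. A dilation of $\widehat{\mathcal N}$ is $V$ followed by $|\omega\rangle\mapsto|\omega\rangle_E|\sigma^\omega\rangle_{FF'}$, where $|\sigma^\omega\rangle$ is the canonical purification. Its environment is $\widehat E=EF'$.

Distinct labels $\lambda$ give orthogonally supported outputs on $BF$. Indeed, $B$ reveals everything except the letter $y\in T$ of a test sector, and the $i$-th flag factor reveals that letter. It follows that $\widehat{\mathcal N}^c(|\lambda\rangle\langle\lambda'|)=0$ for $\lambda\ne\lambda'$. Bob can therefore simulate the environment by measuring $\lambda$ and preparing $\widehat{\mathcal N}^c(|\lambda\rangle\langle\lambda|)$.

Take any input, and let $\Lambda$ be distributed according to its diagonal. Dephasing Bob's output in $\lambda$ does not decrease its entropy. For each $\lambda$, the two outputs have equal entropy. The coherent information is therefore at most $H(\Lambda|\widehat E)$.

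The system $\widehat E$ reveals whether the spare sector is used. In that case it also reveals $\nu$, leaving entropy at most $q$. Otherwise, naming the sector costs at most $\log(nt+2)$. It remains to bound the entropy within each of these sectors by $n\log D$.

Letters sent in the standard basis can be read from $E$. In the copy sector this leaves only $j$, which contributes at most $n\log D$. In the other sectors it leaves at most $n$ Fourier letters.

Consider the entropy of one Fourier letter conditioned on its own factor of $\widehat E$. It is concave in the distribution of the letter. It is also invariant under cyclic shifts, which act by diagonal unitaries on $E$. It is therefore largest for the uniform distribution, where it equals

$$H(\widetilde Y\widehat E)-H(\widehat E)=[\log m+\log(dD)]-[\log m+\log d]=\log D.$$

Subadditivity of conditional entropy completes the proof. ∎

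**Proposition 6 (Extensions give strategies).** *If an extension of $\rho_{AB}$ has $\Gamma<q+L$, then the game has a strategy of local dimension at most $Dd_F$ that wins with probability at least $0.99$. If the extension is flagged by mutually commuting states, for any decomposition, the strategy can be taken classical.*

*Proof.* The system $E$ purifies $\rho_{AB}$, and $\rho_E$ has full rank. The extension therefore arises from an isometry $W:E\to F\widehat E$. Let

$$\alpha=H(Y^n|\widehat E),\qquad\beta=H(\widetilde Y^n|\widehat E)$$

for uniform strings sent through $W$ in the standard and Fourier bases. Define $H(\nu|\widehat E)$ in the same way for uniform $\nu\in[K]$.

By purity, $I(A\rangle BF)=H(A|\widehat E)$. Since $B$ records the sector, $\rho_{A\widehat E}$ is the mixture of the sector states with the weights in the table. The conditional entropy equals $n\log D+\alpha$ in the copy sector and $\beta$ in the Fourier sector. It is at least $H(\nu|\widehat E)$ in the spare sector. In a test sector the state is a mixture over $w$ of states in which $A$ has dimension $|T|$, so the conditional entropy is at least $-\log m$. Concavity gives

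$$I(A\rangle BF)\ge\frac{n-2}{3n}\,(2n\log D+2\alpha+\beta)+\frac1nH(\nu|\widehat E)-\log m.\tag{6}$$

*The extension is nearly degradable.* Suppose that $\eta>\eta_0$. We have $\alpha,\beta\ge0$, $\eta_0\le1/n$, and $H(\nu|\widehat E)\ge\max\{0,\log K-\log d_{\widehat E}\}$. Then (6) gives $\Gamma\ge\eta_0\log K-\log m\ge q+L$, a contradiction. So $\eta\le\eta_0$.

*Condition (4) holds at every position.* For each $i$ and $w$, define the isometry

$$W_{i,w}|y\rangle=W\big(|w_1\rangle\cdots|w_{i-1}\rangle|y\rangle|\widetilde w_{i+1}\rangle\cdots|\widetilde w_n\rangle\big),\qquad y\in\mathcal Y.$$

Let $\mathcal D$ attain $\eta$, and measure $A$ in the label basis. The conditional states satisfy

$$\sum_\lambda p_\lambda\,\tfrac12\|\rho^\lambda_{\widehat E}-\mathcal D(\rho^\lambda_{BF})\|_1\le\eta_0.$$

Every test label has $p_\lambda\ge1/(n^2tm^n)$, so its trace distance is at most $\varepsilon$. For fixed $(i,T,w)$, the system $B$ is in a fixed pure state, so $\mathcal D$ acts as a channel on $F$ alone. Data processing and continuity now give (4) for $W_{i,w}$.

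*Condition (5) holds at some position.* Apply the chain rule in opposite orders:

$$\alpha=\sum_iH(Y_i|\widehat E\,Y_{<i}),\qquad\beta=\sum_iH(\widetilde Y_i|\widehat E\,\widetilde Y_{>i}).$$

In the $i$-th term of the first sum, the later positions are maximally mixed. We may regard them as carrying uniform Fourier labels. In the second sum we may likewise regard the earlier positions as carrying uniform standard labels. Conditioning on these labels does not increase entropy, so

$$2\alpha+\beta\ge\sum_{i=1}^n\mathbb E_w\Big[2H(Y|\widehat E)+H(\widetilde Y|\widehat E)\Big]_{W_{i,w}}.$$

If (5) failed for every $W_{i,w}$, then (6) and the choice of $n$ would give

$$I(A\rangle BF)\ge(n-2)\Big(\log D+\frac\theta3\Big)-\log m\ge q+L.$$

Hence some $W_{i,w}$ satisfies both (4) and (5). Propositions 4 and 2 supply the strategy.

Finally, commuting flags make $\rho_{ABF}$ invariant under dephasing $F$ in their common eigenbasis. Since $AB$ purifies the full-rank state $\rho_E$, every output of $W$ on $F$ is then diagonal in that basis. The last clause of Proposition 2 applies. ∎

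*Proof of Theorem 3.* Apply the construction to the game associated with $\mathsf M$. Part 1 follows from Proposition 5, using the extension $(\mathrm{id}\otimes\widehat{\mathcal N})(\phi)$. Part 2 follows from Proposition 6. An approximation with additive error below $L/2$ would decide whether $\mathsf M$ halts. ∎

### C. Upper bounds on the quantum and private capacities of a general channel

An extension of a channel $\mathcal N$ is a channel $\widehat{\mathcal N}$ with $\operatorname{Tr}_F\circ\widehat{\mathcal N}=\mathcal N$. Let $\widehat E$ be its environment, and put

$$\eta(\widehat{\mathcal N})=\min_{\mathcal D}\tfrac12\|\widehat{\mathcal N}^c-\mathcal D\circ\widehat{\mathcal N}\|_\diamond,\qquad \Gamma(\widehat{\mathcal N})=Q^{(1)}(\widehat{\mathcal N})+\eta(\widehat{\mathcal N})\log d_{\widehat E}.$$

The bounds optimized in [7] are

$$Q(\mathcal N)\le Q^{(1)}(\widehat{\mathcal N})+\eta\log(d_{\widehat E}-1)+h(\eta)+2\eta\log d_{\widehat E}+g(\eta),\tag{7}$$

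$$P(\mathcal N)\le Q^{(1)}(\widehat{\mathcal N})+2\eta\log(d_{\widehat E}-1)+2h(\eta)+8\eta\log d_{\widehat E}+4g(\eta).\tag{8}$$

Both right sides are at least $\Gamma(\widehat{\mathcal N})$, and both equal $Q^{(1)}(\widehat{\mathcal N})$ when $\eta=0$. Proposition 2 of [7] is the infimum of (7) over all flag states for a given decomposition.

**Theorem 7.** *There is an algorithm that, given a Turing machine $\mathsf M$ and an integer $L\ge1$, outputs a channel $\mathcal N$, a decomposition into completely positive maps, and an integer $2^q$ such that $Q(\mathcal N)=P(\mathcal N)=q$ and:*

1. *If $\mathsf M$ halts, some flagged extension for this decomposition is degradable, with quantum and private capacities exactly $q$.*
2. *If $\mathsf M$ does not halt, every extension has $\Gamma(\widehat{\mathcal N})\ge q+L$.*

*Hence no algorithm approximates the infimum of the right side of (7) or (8) to within a fixed additive error. This holds for the infimum over all extensions or over flagged ones, with or without the constraint $\eta=0$.*

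*Proof.* Use the channel (3). Appendix B shows that $Q(\mathcal N)=P(\mathcal N)=q$ for every game. An extension cannot have smaller capacities, so Proposition 5 gives part 1.

Any extension $\widehat{\mathcal N}$ gives the state extension $(\mathrm{id}\otimes\widehat{\mathcal N})(\phi)$, purified by the same $\widehat E$. Its coherent information is at most $Q^{(1)}(\widehat{\mathcal N})$, and its parameter $\eta$ is at most $\eta(\widehat{\mathcal N})$. Proposition 6 gives part 2. ∎

In particular, it is undecidable whether the extension method attains the capacity of a given channel, even when that capacity is supplied.

**Corollary 8 (No computable flag dimension).** *Fix any of the infima in Theorem 3 or Theorem 7. There is no computable function $f$ such that restricting to $d_F\le f(d_A,d_B)$ always increases the infimum by at most $1$.*

*Proof.* Suppose that $f$ exists, and take $L=2$. If $\mathsf M$ halts, Proposition 6 gives a strategy of computably bounded dimension that wins with probability at least $0.99$. Otherwise no strategy exceeds $1/2$. A search over a sufficiently fine net of strategies of that dimension decides between the two cases. ∎

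**Corollary 9 (Noncommuting flags).** *For every $L$ there is a channel whose quantum and private capacities are attained by a flagged degradable extension, while every flagged extension with mutually commuting flags, for any decomposition, has $\Gamma\ge Q(\mathcal N)+L$.*

*Proof.* The magic square game has a perfect standard strategy and classical value $8/9$ [22]. Apply the proof of Theorem 7 to this game, using the last clause of Proposition 6. ∎

**Remark 1.** Condition (4) says that the coherent information of $\widehat{\mathcal N}$ is at least $-\theta$ on the uniform mixture of the labels $(w,y)$, $y\in T$. So when $\mathsf M$ does not halt, $Q^{(1)}(\widehat{\mathcal N})\ge q+L$ for every extension whose coherent information is nonnegative on all inputs. This covers the less noisy and more capable channels of Watanabe [23].

### D. The quantum capacity with symmetric side channels

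Let $\mathcal S_d$ be the channel whose input space is the symmetric subspace of $S\otimes S'=\mathbb C^d\otimes\mathbb C^d$. It delivers $S$ to Bob and $S'$ to the environment. The capacity $Q_{ss}$ is the quantum capacity when these channels are free. Smith, Smolin and Winter [13] proved that

$$Q_{ss}(\mathcal R)=\sup_dQ^{(1)}(\mathcal R\otimes\mathcal S_d),\qquad Q_{ss}(\mathcal R\otimes\mathcal R')=Q_{ss}(\mathcal R)+Q_{ss}(\mathcal R').\tag{9}$$

A symmetric channel lets Alice send a flag of her choice to both Bob and the environment. The rounding argument therefore applies here too.

**Theorem 10.** *There is an algorithm that, given a Turing machine $\mathsf M$ and an integer $L\ge1$, outputs a channel and a computable number $q'$ such that the channel has $Q_{ss}=q'$ if $\mathsf M$ halts, and $Q_{ss}\le q'-L$ otherwise. Hence no algorithm approximates $Q_{ss}$ to within a fixed additive error.*

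Fix a game. Let the input $A$ have basis $|x,a,r\rangle$, with $(x,a)\in\mathcal V$ and $r\in\mathbb Z_k$. Define the following functions of the basis label, with one $u_e$ for each edge $e$ of the game system:

$$u_1=(x,r),\qquad u_2=(x,r+a),\qquad u_e=\begin{cases}(e,r)&\text{if }(x,a)\in e,\\ ((x,a),r)&\text{otherwise.}\end{cases}$$

For each function, consider the channel that measures it and outputs only its value. Together with the identity channel, these make $J$ channels, where $J$ is the number of edges plus three. Let $\mathcal R$ apply one of them uniformly at random and tell Bob which. Put $c=\log(k|\mathcal X|)$.

**Proposition 11.** *We have $Q_{ss}(\mathcal R)\le c/J$, with equality if standard strategies win with probability arbitrarily close to one. If $Q^{(1)}(\mathcal R\otimes\mathcal S_d)\ge(c-\delta)/J$ for some $d$, then the game system has a state of defect at most $3\delta$.*

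*Proof.* Take an input $\rho_{ASS'}$, and write $\rho=\rho_{AS}=\rho_{AS'}$. For each function $u_i$, let $U_i$ be the outcome of measuring it, and let $\mathcal P_i$ dephase $A$ between its level sets. The map $\mathcal P_i$ is complementary to the measurement channel. Define

$$\ell_i=H(\mathcal P_i\rho)-H(U_iS),\qquad C_i=H(\mathcal P_i\rho)-H(\rho).$$

The quantity $C_i$ is the relative entropy between $\rho$ and $\mathcal P_i\rho$, so $C_i\ge0$. The quantity $\ell_i$ is the average of $H(A|S)$ over the post-measurement states. These states remain symmetric in $S$ and $S'$. Weak monotonicity, $H(A|S)+H(A|S')\ge0$, therefore gives $\ell_i\ge0$.

Both Bob and the environment learn which channel was applied. The coherent information $I_c$ of this input thus satisfies

$$J\,I_c=H(A|S)-\ell_1-\ell_2-\sum_e\ell_e.\tag{10}$$

For $i=1,2$ we have $H(A|S)=H(U_i|S)+\ell_i-C_i$. Substituting gives

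$$c-J\,I_c=[c-H(U_i|S)]+C_i+\ell_{3-i}+\sum_e\ell_e.\tag{11}$$

Every term on the right is nonnegative, which proves the upper bound.

*Achievability.* Given a standard strategy, choose orthonormal bases $\{|\psi_{v,l}\rangle\}_l$ of the ranges of the $P_v$. Use the uniform mixture of the vectors $|v,r\rangle|\psi_{v,l}\rangle|\psi_{v,l}\rangle$. Then

$$\rho=\frac1{k|\mathcal X|d}\sum_{v,r}|v,r\rangle\langle v,r|\otimes P_v,\qquad\rho_S=I/d,\qquad H(A|S)=c.$$

Given $x$, the system $S$ determines $a$, so $\ell_1=\ell_2=0$. For an edge $e=\{v,v'\}$, the outcome $U_e$ leaves at most two candidate labels. Measuring $P_v$ decides between them with total error probability $\epsilon_e=\operatorname{Tr}(P_vP_{v'})/(d|\mathcal X|)$. Fano's inequality gives $\ell_e\le h(\epsilon_e)$, which tends to zero as the winning probability tends to one. Now use (9) and (10).

*Rounding.* Suppose that $J\,I_c\ge c-\delta$. The two cases of (11) show that $c-H(U_1|S)$, $C_1$, $C_2$ and every $\ell_i$ are at most $\delta$. The commuting maps $\mathcal P_1$ and $\mathcal P_2$ compose to the complete dephasing $\mathcal P$. Data processing under $\mathcal P_2$ gives $H(\mathcal P\rho)-H(\mathcal P_2\rho)\le C_1$, and hence

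$$H(\mathcal P\rho)-H(\rho)\le C_1+C_2\le2\delta.$$

Measure $A$ completely, with outcomes $Y\in\mathcal V$ and $R\in\mathbb Z_k$. For every function $u_i$,

$$H(YR|U_iS)=\ell_i+H(\mathcal P\rho)-H(\mathcal P_i\rho)\le3\delta.$$

Take $F=RS$. For $u_1$, the left side is the sum of $\Pr[Y\in T]H(Y|F)_T$ over the blocks $T$. For $u_e$, it equals $\Pr[Y\in e]H(Y|F)_e$. Finally,

$$H(X|F)\ge H(U_1|S)-\log k\ge\log|\mathcal X|-\delta.$$

Thus (1) holds with $\mu=3\delta$. ∎

*Proof of Theorem 10.* Use the game associated with $\mathsf M$. If $\mathsf M$ halts, then $Q_{ss}(\mathcal R)=c/J$. Otherwise Propositions 11 and 2 give $Q_{ss}(\mathcal R)\le(c-\mu_0/3)/J$. Output $\mathcal R^{\otimes N}$ and $q'=Nc/J$, where $N=\lceil3JL/\mu_0\rceil$. Additivity in (9) gives the claim. ∎

**Corollary 12 (No computable side-channel dimension).** *No computable function $d$ of a channel's input and output dimensions guarantees $Q^{(1)}(\mathcal R\otimes\mathcal S_d)\ge Q_{ss}(\mathcal R)-1$. Moreover, there is a channel for which no finite $d$ attains the supremum in (9).*

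*Proof.* For fixed $d$, the quantity $Q^{(1)}(\mathcal R\otimes\mathcal S_d)$ can be approximated by searching a net of inputs. Such a function would therefore contradict Theorem 10.

Slofstra [24] constructed a game that standard strategies win with probability arbitrarily close to one, but that has no perfect finite-dimensional strategy. Its channel has $Q_{ss}=c/J$. If a finite $d$ attained this value, Proposition 11 with $\delta=0$ and Proposition 2 would give a perfect finite-dimensional strategy. ∎

## III. Discussions

We have shown that the optimized flag bounds and the symmetric-side-channel capacity are both uncomputable. Each formula involves only one channel use, but its auxiliary system can hold the strategy of an arbitrary nonlocal game. A numerical search in a fixed flag dimension still gives valid upper bounds. However, no general computable rule can tell when enlarging the flag stops helping by more than one qubit per channel use.

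The uncomputability results concern families of growing dimension. They do not rule out an exact solution for a particular channel, such as the qubit depolarizing channel, and they make no claim about the computability of the unassisted capacity. They also do not apply to pure flags for a fixed decomposition, whose span has dimension at most the number of flags.

It would be interesting to know whether the optimized bounds are computable for Pauli channels, and whether the additive gaps proved here can be made multiplicative. Another question is whether flags in general von Neumann algebras give valid capacity bounds that no finite-dimensional flag approaches.

## Appendix A: Proof of the rounding proposition

Put $\gamma=D\sqrt{2\mu}$ and $\xi=4\gamma^{1/8}$. We construct a strategy that loses with probability at most $16D^5\xi^2$, which is at most $300D^6\mu^{1/8}$. We may assume that $16D^5\xi^2<1$. Then $\gamma<1$ and $\xi\le1/(2\sqrt D)$.

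**From entropies to measurements.** Let $B_0\le D$ be the number of blocks. Write the state as $B_0^{-1}\sum_y|y\rangle\langle y|\otimes\tau_y$, and let $\sigma$ be its marginal on $F$. The quantity $\log B_0-H(X|F)$ is the relative entropy between the state of $XF$ and $(I/B_0)\otimes\sigma$. Pinsker's inequality gives

$$\Big\|\sum_{y\in T}\tau_y-\sigma\Big\|_1\le\gamma\qquad\text{for every block }T.\tag{12}$$

In particular, the operators in a block have total trace at most $2$.

The optimal probability of guessing a classical variable $Y$ from $F$ is $2^{-H_{\min}(Y|F)}$ [25]. This is at least $2^{-H(Y|F)}\ge1-H(Y|F)$. By (1), every test therefore has a measurement $\{\Pi^T_y\}_{y\in T}$ with

$$\sum_{y\in T}\operatorname{Tr}[(I-\Pi^T_y)\tau_y]\le B_0\mu\le\gamma.\tag{13}$$

Adjoin to $F$ a $D$-dimensional ancilla in a fixed pure state. By Naimark's theorem, all these measurements may then be taken projective. If the $\tau_y$ commute, no ancilla is needed, and we choose optimal projectors that are diagonal in a common eigenbasis.

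Write $\Pi_y$ for the projector of $y$ in the measurement of its own block, and put $\Psi=\sqrt\sigma$.

**Estimates in the Hilbert–Schmidt norm.** Let $\tau'_y=\Pi_y\tau_y\Pi_y$. By Cauchy–Schwarz,

$$\|\tau_y-\tau'_y\|_1\le2\sqrt{\operatorname{Tr}\tau_y\cdot\operatorname{Tr}[(I-\Pi_y)\tau_y]}.$$

The sum of these distances over a block $T$ is at most $2\sqrt{2\gamma}\le3\sqrt\gamma$. By (12), $\|\sigma-\sum_{y\in T}\tau'_y\|_1\le4\sqrt\gamma$.

The $\tau'_y$ in a block have orthogonal supports. The Powers–Størmer inequality $\|\sqrt M-\sqrt{M'}\|_2^2\le\|M-M'\|_1$ for positive operators [26] gives

$$\Big\|\Psi-\sum_{y\in T}\sqrt{\tau'_y}\Big\|_2\le2\gamma^{1/4},\qquad\big\|\sqrt{\tau'_y}-\sqrt{\tau_y}\big\|_2\le2\gamma^{1/4}.$$

Multiply the first difference by $\Pi_y$ and use the second estimate. Comparing the result with its adjoint, we obtain

$$\|\Pi_y\Psi-\sqrt{\tau_y}\|_2\le4\gamma^{1/4}\le\xi,\qquad\|\Pi_y\Psi-\Psi\Pi_y\|_2\le2\xi.\tag{14}$$

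For an edge $T=\{y,y'\}$, insert $I=\Pi^T_y+\Pi^T_{y'}$ into $\operatorname{Tr}(\sqrt{\tau_{y'}}\sqrt{\tau_y})$. Cauchy–Schwarz and (13) bound this trace by $2\sqrt{2\gamma}$. Then (14) gives

$$\|\Pi_y\Psi\Pi_{y'}\|_2^2=\operatorname{Tr}(\Pi_{y'}\Psi\,\Pi_y\Psi)\le4(1+\sqrt2)\gamma^{1/4}+2\sqrt{2\gamma}\le\xi^2.\tag{15}$$

**The game system.** Regard a matrix as a bipartite vector. The first player acts on it by left multiplication. The second player, using transposed projectors, acts by right multiplication. The players share $\Psi$ and measure the blocks of their questions. By (15), they lose with probability at most $k^2\xi^2\le16D^5\xi^2$.

**The padded system.** Write $Z_u=\Pi_{z_u}$. The players share $Z_*\Psi/\|Z_*\Psi\|_2$ and again measure the blocks of their questions. Since $Y$ is uniform, $\operatorname{Tr}\tau_{z_*}=1/D$. By (14),

$$\|Z_*\Psi\|_2\ge D^{-1/2}-\xi\ge\frac1{2\sqrt D}.$$

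Count every outcome $r=r_{x,l}$ as a loss. Since $r$ is joined to $z_*$, (14) and (15) give

$$\|Z_*\Psi\Pi_r\|_2\le\xi,\qquad\|\Pi_rZ_*\Psi\|_2\le3\xi.$$

For an edge $\{v,v'\}$ of the game, expand

$$\Pi_vZ_*\Psi\Pi_{v'}=\Pi_v\Psi\Pi_{v'}-\sum_{u\in\mathcal V}\Pi_vZ_u\Psi\Pi_{v'}.$$

The first term has norm at most $\xi$. So does each of the $D-2$ terms with $u\ne v'$, because $z_u$ is joined to $v'$. The remaining term has norm at most $\|\Pi_v\Psi Z_{v'}\|_2+2\xi\le3\xi$, because $z_{v'}$ is joined to $v$. The total is at most $(D+2)\xi\le2D\xi$.

Each pair of questions has $D^2$ pairs of outcomes. The losing probability is therefore at most $D^2(2D\xi)^2\cdot4D=16D^5\xi^2$.

In the commuting case all the projectors are diagonal in one basis, so either strategy can be simulated with shared randomness. ∎

## Appendix B: Capacities of the constructed channel

For fixed $\nu$, the spare sector transmits the register $j$ noiselessly. Thus $P(\mathcal N)\ge Q(\mathcal N)\ge q$.

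The private capacity is the regularized maximum of $I(U;B)-I(U;E)$ over input ensembles with a classical label $U$ [27]. It suffices to bound this difference by $Nq$ for $N$ uses of the channel.

Let $C$ be the result of measuring, on Bob's output, the sector and the register $j$ where present. Let $B'$ be his output after this measurement. For a fixed value of $C$, the vectors $e_\lambda$ are orthonormal. Bob's conditional state is therefore diagonal, and it can be prepared by measuring $E$ in those vectors. So the channel to $B'$ is a post-processing of the channel to $CE$. The same holds for $N$ uses, to which the symbols below refer.

Fix a value of $U$, and let $R$ purify the state of $BE$. Each post-measurement state of $BER$ is pure, so

$$H(B')-H(B)=H(C|ER)\le H(C|E).$$

Average this over $U$, and use $H(B)\le H(B')$ for the average state. This gives

$$I(U;B)\le I(U;B')+H(C|EU)\le I(U;CE)+H(C|EU)=I(U;E)+H(C|E).$$

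In each use, $E$ reveals whether the spare sector was chosen. Given that information, $C$ takes either $2^q$ values or $D^n+1+nt\le2^q$ values. Hence $H(C|E)\le Nq$, and $P(\mathcal N)\le q$. ∎
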